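# A Sharpened Lower Bound on the Differential Entropy of the Conditional Expectation under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atalik, Köse and Gastpar showed that $h(\mathsf E[X|Y])\ge 2h(X)-h(Y)$ when $Y$ is the sum of $X$ and independent Gaussian noise of variance $\sigma_W^2$. We strengthen this bound for inputs with finite variance and finite differential entropy. For scalar inputs, the main result adds the term $2(1+\kappa/\sigma_W^2)^{-3}\mathsf D(X)$. Here $\mathsf D(X)$ is the relative entropy from $X$ to the Gaussian law with the same mean and variance, and $\kappa$ lies between the Poincaré constant of $X$ and twice that constant. The coefficient is the best possible given a bound on $\kappa$, and it is zero when $\kappa=\infty$. A second remainder is positive for every non-Gaussian scalar input. It is exponentially small in the reciprocal of the total variation distance to the Gaussian laws, and its leading exponent is optimal. For vector inputs with finite Poincaré constant in white noise, we obtain a dimension-free remainder proportional to $\mathsf D(\mathbf Y)$, with a constant within a factor of ten of the best one. An application to remote source coding is given.

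## I. Introduction and Motivation

The conditional mean is the best estimate of a signal in mean square, and its differential entropy controls the rate needed to compress a source that is seen only through noise [2]. This entropy is rarely available in closed form, so one relies on bounds.

We study the model
$$Y=X+W,\qquad W\sim\mathcal N(0,t),\quad t=\sigma_W^2>0, \tag{1}$$
with $W$ independent of $X$. Throughout, $X$ has a density, finite variance $\sigma_X^2$ and finite differential entropy. The main theorem of Atalik, Köse and Gastpar [1] states that the gap
$$\Delta\triangleq h(\mathsf E[X|Y])+h(Y)-2h(X) \tag{2}$$
is nonnegative, and zero only for Gaussian $X$. In terms of entropy powers, their lower and upper bounds give
$$N(X)^2\le N(\mathsf E[X|Y])\,N(Y)\le \sigma_X^4. \tag{3}$$
Neither end of (3) depends on the noise level. We show that the middle term increases with the noise level, and we bound from below how far it has moved from the left end towards the right.

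### A. Contributions

- For scalar inputs we prove
$$h(\mathsf E[X|Y])\ge 2h(X)-h(Y)+\Big(\frac{\sigma_W^2}{\sigma_W^2+\kappa(X)}\Big)^{3}\log\frac{\sigma_X^2}{N(X)}, \tag{4}$$
where $\kappa(X)$ is within a factor of two of the Poincaré constant. This is strictly stronger than the bound of [1] for every non-Gaussian input with finite Poincaré constant, which includes every non-Gaussian log-concave input. The weight is optimal given a bound on $\kappa(X)$.
- For every non-Gaussian scalar input, with no Poincaré assumption, we prove an explicit positive lower bound on $\Delta$ with optimal leading exponent.
- For vector inputs with finite Poincaré constant in white noise, we prove a dimension-free bound in terms of the non-Gaussianity of the output. We show that the output cannot be replaced by the input there.

### B. Related Work

The closest work is [1], and we start from its formula for $h(\mathsf E[X|Y])$. We know of no earlier lower bound on $\Delta$ in terms of the non-Gaussianity of the input.

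*Poincaré inequalities* have been used to sharpen the entropy power inequality by Ball, Barthe and Naor [3], Johnson and Barron [4], and Eldan and Mikulincer [5]. From [3], [4] we borrow the strategy of bounding a Fisher information gap and integrating de Bruijn's identity. The deficits studied there are different from $\Delta$; see Section III-D. Fathi, Indrei and Ledoux [6] propagated a Poincaré inequality along a Gaussian semigroup to obtain faster decay of Fisher information, and Lemma 2 below is a variant of their idea. The improved Poincaré inequality (6b) is of the kind used by Cordero-Erausquelin, Fradelizi and Maurey [7].

*Strong data processing* results of Chen, Chewi, Salim and Wibisono [8] and Klartag and Ordentlich [9] bound the error in predicting $f(X)$ by a function of $Y$; see also Li and Zadik [10]. We need a second-order version, Lemma 3, in which the predictor may also depend affinely on $X$.

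*Stability of Gaussian priors* is studied in [11], [12] under a different hypothesis, namely that an optimal estimator is nearly linear.

### C. Outline

- Section II gives the two scalar bounds.
- Section III proves their optimality and records further properties.
- Section IV treats remote source coding.
- Section V treats vector inputs.

### D. Notation

Logarithms are natural, $N(U)=e^{2h(U)}/(2\pi e)$ and $\mathsf{snr}=\sigma_X^2/t$. The letter $Z$ denotes a standard Gaussian variable independent of everything else. The density of $\mathcal N(0,s)$ is $\varphi_s$, and $\varphi=\varphi_1$. The *non-Gaussianity* of $U$ is
$$\mathsf D(U)=\tfrac12\log\big(\mathsf{Var}(U)/N(U)\big).$$
It equals the least relative entropy from the law of $U$ to a Gaussian law. The error of the best affine approximation of a function $f$ is
$$r_U(f)=\min_{\alpha,\beta\in\mathbb R}\mathsf E\big[(f(U)-\alpha U-\beta)^2\big]. \tag{5}$$

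Let $\kappa(U)\in(0,\infty]$ be the least $k$ such that, for every $C^1$ function $f$ with $f(U)$ and $f'(U)$ square integrable,
$$\mathsf{Var}\,f(U)\le k\,\mathsf E[f'(U)^2], \tag{6a}$$
$$\mathsf{Var}\,f(U)\le \tfrac k2\,\mathsf E[f'(U)^2]\quad\text{if }\mathsf E[f'(U)]=0. \tag{6b}$$
The least $k$ in (6a) alone is the Poincaré constant $C_P(U)$. Hence
$$\mathsf{Var}(U)\le C_P(U)\le\kappa(U)\le2C_P(U).$$
Applying (6b) to $f(u)-u\,\mathsf E[f'(U)]$ gives
$$r_U(f)\le\tfrac12\kappa(U)\,\mathsf{Var}\,f'(U). \tag{7}$$

We embed (1) in the process $Y_s=X+B_s$, where $B$ is a standard Brownian motion independent of $X$, so that $Y=Y_t$. Let $\rho_s=-(\log p_{Y_s})'$. We use three standard facts.

First, suppose that $U$ has finite variance and an independent Gaussian component. Put $\rho=-(\log p_U)'$ and $J(U)=\mathsf E[\rho(U)^2]$. Since $\mathsf E[\rho(U)]=0$ and $\mathsf E[U\rho(U)]=1$,
$$j(U)\triangleq J(U)-1/\mathsf{Var}(U)=r_U(\rho). \tag{8}$$
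For every $U$ with a density and finite variance, the integrated de Bruijn identity [13] reads
$$2\mathsf D(U)=\int_0^\infty j(U+\sqrt u\,Z)\,du. \tag{9}$$

Second, $\rho_s'(Y_s)=1/s-\mathsf{Var}(X|Y_s)/s^2$ is square integrable for $s>0$, and [14], [15]
$$\mathsf E[\rho_s'(Y_s)]=J(Y_s),\qquad \frac{d}{ds}J(Y_s)=-\mathsf E[\rho_s'(Y_s)^2]. \tag{10}$$

Third, let $H_i$ be the Hermite polynomials, normalized by $\mathsf E[H_i(Z)^2]=i!$. If $f(x+\sqrt sZ)$ is square integrable and $F=f*\varphi_s$, then
$$\mathsf E[f(x+\sqrt sZ)H_i(Z)]=s^{i/2}F^{(i)}(x). \tag{11}$$

### E. The Case of Gaussian and Log-Concave Inputs

Expanding in Hermite polynomials gives
$$\mathsf{Var}\,f(Z)\le\tfrac12\big(\mathsf E[f'(Z)^2]+(\mathsf E[f'(Z)])^2\big). \tag{12}$$
Hence $\kappa(X)=\sigma_X^2$ for Gaussian $X$.

For $X$ uniform on $[0,\ell]$, we have $C_P(X)=\ell^2/\pi^2$. The condition in (6b) means $f(0)=f(\ell)$, and then Wirtinger's inequality holds with constant $\ell^2/(4\pi^2)$. So $\kappa(X)=12\sigma_X^2/\pi^2$.

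Every scalar log-concave $X$ satisfies $C_P(X)\le12\sigma_X^2$ [16]. The weight in (4) is then at least $(1+24\,\mathsf{snr})^{-3}$.

## II. Main Results

Let $X^y$ have the law of $X$ given $Y=y$. Lemma 1 of [1] states that
$$h(\mathsf E[X|Y])=h(Y)+\mathsf E\big[\log(\mathsf{Var}(X|Y)/t)\big].$$
Together with $h(X|Y)=h(X)+h(W)-h(Y)$, this gives
$$\Delta=2\int \mathsf D(X^y)\,p_Y(y)\,dy. \tag{13}$$
The proof in [1] amounts to bounding the integrand by zero. We instead convert (13) into a prediction problem for the score.

**Lemma 1** *(Calculation of the gap).* For $0<s<t$, let
$$\mathcal E(s,t)=\inf_{a,b}\mathsf E\big[(\rho_s(Y_s)-a(Y_t)Y_s-b(Y_t))^2\big],$$
where $a$ and $b$ range over measurable functions. Then
$$\Delta=\int_0^t\mathcal E(s,t)\,ds. \tag{14}$$

*Proof.* See Appendix A. ∎

**Lemma 2** *(Effect of added noise).* Suppose that $\kappa=\kappa(X)<\infty$. Then $\kappa(Y_s)\le\kappa+s$, and $(\kappa+s)^4j(Y_s)$ is nonincreasing in $s>0$.

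*Proof.* See Appendix B. ∎

With constant $a$ and $b$, the least error in Lemma 1 would be $j(Y_s)$. The next lemma limits the gain from letting the coefficients depend on a noisy observation.

**Lemma 3** *(Affine prediction with side information).* Let $U$ have finite variance and $\kappa(U)\le k<\infty$. Let $V=U+\sqrt\tau Z$ with $\tau>0$. For every $f$ with $\mathsf E[f(U)^2]<\infty$ and all measurable $a,b$,
$$\mathsf E\big[(f(U)-a(V)U-b(V))^2\big]\ge\Big(\frac{\tau}{k+\tau}\Big)^2 r_U(f). \tag{15}$$

*Proof.* Put $G=a(V)U+b(V)$. We may assume that $G\in L^2$. Multiplying $G$ by the indicator of $\{|a(V)|+|b(V)|\le n\}$ and letting $n\to\infty$, we may also assume that $a$ and $b$ are bounded. Then $\bar a=a*\varphi_\tau$ and $\bar b=b*\varphi_\tau$ have bounded derivatives of all orders. Define
$$e_i(u)=u\,\bar a^{(i)}(u)+\bar b^{(i)}(u),\qquad i=0,1,2.$$
These functions and their derivatives grow at most linearly. Write $\|\cdot\|$ for the $L^2$ norm under the law of $U$.

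By (11), $\mathsf E[G\,H_i(Z)\,|\,U]=\tau^{i/2}e_i(U)$. Bessel's inequality, applied conditionally on $U$, gives
$$\mathsf E[(f(U)-G)^2]\ge\|f-e_0\|^2+\tau\|e_1\|^2+\tfrac{\tau^2}{2}\|e_2\|^2. \tag{16}$$

Since $e_0'=e_1+\bar a$ and $e_1'=e_2+\bar a'$, we can eliminate $\bar a$:
$$(e_0'-2e_1)'=-e_2.$$
By (6a), the variance of $(e_0'-2e_1)(U)$ is at most $k\|e_2\|^2$. Therefore
$$\sqrt{\mathsf{Var}\,e_0'(U)}\le2\|e_1\|+\sqrt k\,\|e_2\|.$$
Applying (7) to $e_0$ and using the triangle inequality, we find
$$\sqrt{r_U(f)}\le\|f-e_0\|+\sqrt{2k}\,\|e_1\|+\frac{k}{\sqrt2}\|e_2\|.$$
By Cauchy–Schwarz, $r_U(f)$ is at most the right side of (16) multiplied by
$$1+\frac{2k}{\tau}+\frac{k^2}{\tau^2}=\Big(1+\frac k\tau\Big)^2.$$
This proves (15). ∎

These three lemmas yield the main result.

**Theorem 1.** In the model (1), let $X$ be a scalar input with finite variance and finite differential entropy. Put
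$$\theta=\Big(\frac{\sigma_W^2}{\sigma_W^2+\kappa(X)}\Big)^3,$$
with $\theta=0$ if $\kappa(X)=\infty$. Then
$$h(\mathsf E[X|Y])\ge2h(X)-h(Y)+2\theta\,\mathsf D(X). \tag{17}$$

*Proof.* By (13), we may assume that $\kappa=\kappa(X)<\infty$. Apply Lemma 3 with $U=Y_s$, $V=Y_t$, $\tau=t-s$ and $f=\rho_s$. By Lemma 2 we may take $k=\kappa+s$. Then (8) and (14) give
$$\Delta\ge\int_0^t\Big(\frac{t-s}{\kappa+t}\Big)^2j(Y_s)\,ds. \tag{18}$$
On $(0,\infty)$, define the probability measure $\nu(ds)=3\kappa^3(\kappa+s)^{-4}ds$ and the functions
$$\phi(s)=\Big(\frac{(t-s)_+}{\kappa+t}\Big)^2,\qquad \psi(s)=\frac{(\kappa+s)^4}{3\kappa^3}\,j(Y_s).$$
Both functions are nonincreasing, the second by Lemma 2. Chebyshev's association inequality turns (18) into
$$\Delta\ge\int\phi\psi\,d\nu\ge\int\phi\,d\nu\int\psi\,d\nu.$$
By (9), $\int\psi\,d\nu=2\mathsf D(X)$. Finally,
$$\int\phi\,d\nu=\frac{\kappa^3}{(\kappa+t)^3}\left[-\Big(\frac{t-s}{\kappa+s}\Big)^3\right]_{s=0}^{s=t}=\theta.\qquad∎$$

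**Remark 1.** Define $N_\theta=N(X)^{1-\theta}(\sigma_X^2)^{\theta}$. Theorem 1 improves (3) to
$$N_\theta^2\le N(\mathsf E[X|Y])\,N(Y)\le\sigma_X^4. \tag{19}$$
Thus the entropy power of the input is replaced by a geometric mean of its entropy power and its variance.

When $\kappa(X)=\infty$, Theorem 1 reduces to the bound of [1]. The next result covers such inputs as well. Let
$$\epsilon(X)=\inf_{G\text{ Gaussian}}d_{\rm TV}(X,G),$$
where $d_{\rm TV}$ is half the $L^1$ distance between densities. Weak limits of Gaussian laws are Gaussian, so $\epsilon(X)>0$ unless $X$ is Gaussian.

**Theorem 2.** There is an absolute constant $C$ with the following property. In the model (1), every non-Gaussian scalar input with finite variance and finite differential entropy satisfies
$$h(\mathsf E[X|Y])\ge2h(X)-h(Y)+\exp\Big(-\frac{\mathsf{snr}}{8\epsilon}-\frac{C(1+\mathsf{snr})}{\sqrt\epsilon}\Big), \tag{20}$$
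where $\epsilon=\epsilon(X)$.

*Proof.* See Appendix C. ∎

## III. Further Properties of the Gap

### A. Optimality of the Weight

**Proposition 1.** For all $k,t>0$, the infimum of $\Delta/(2\mathsf D(X))$ over non-Gaussian inputs with $\kappa(X)\le k$ equals $(t/(t+k))^3$.

*Proof.* Theorem 1 gives one inequality. For the other, we use small perturbations of a Gaussian law.

Let $u$ be a bounded function and $\gamma$ any Gaussian law. Let $\mu$ be the probability measure proportional to $(1+\eta u)\gamma$. We claim that, as $\eta\to0$,
$$2\mathsf D(\mu)=\eta^2\min_{\deg P\le2}\int(u-P)^2d\gamma+O(|\eta|^3), \tag{21}$$
where $P$ is a polynomial and the error constant depends only on $\|u\|_\infty$.

By affine invariance, take $\gamma$ to be standard. Put $c_i=\mathsf E[u(Z)H_i(Z)]/\sqrt{i!}$. The mean and variance of $\mu$ are
$$m=\eta c_1+O(\eta^2),\qquad w=1+\sqrt2\,\eta c_2+O(\eta^2).$$
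Also $2D(\mu\|\gamma)=\eta^2\mathsf{Var}\,u(Z)+O(|\eta|^3)$. Substituting into
$$2\mathsf D(\mu)=2D(\mu\|\gamma)-(m^2+w-1-\log w)$$
proves (21).

Now take $u_L(x)=(x^3-\alpha_Lx)\mathbf 1_{\{|x|\le L\}}$, with $\alpha_L$ chosen so that $\mathsf E[Zu_L(Z)]=0$. Then $u_L$ is orthogonal to all quadratics in $L^2(\varphi)$, and $u_L\to H_3$ in that space as $L\to\infty$. Let $X_\eta$ have density $(1+\eta u_L)\varphi$, and put $\zeta=\|\eta u_L\|_\infty<1$.

If $\mathsf E[f'(X_\eta)]=0$, then $(\mathsf E[f'(Z)])^2\le\zeta^2\,\mathsf E[f'(Z)^2]$. Comparing densities and using (12), we obtain
$$\kappa(X_\eta)\le\frac{(1+\zeta)(1+\zeta^2)}{1-\zeta}.$$
For fixed $v<k$, the input $X=\sqrt v\,X_\eta$ therefore has $\kappa(X)\le k$ when $\eta$ is small.

Let $\gamma_y$ be the posterior of $X_0$ in the unperturbed model. It is Gaussian with variance $\beta=t/(t+v)$. The posterior of $X_\eta$ is proportional to $(1+\eta u_L)\gamma_y$, and the output density changes by a factor $1+O(\eta)$, uniformly in $y$. Hence (13) and (21) give
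$$\lim_{\eta\to0}\frac{\Delta}{2\mathsf D(X)}=\frac{Q(u_L)}{\mathsf E[u_L(Z)^2]},\qquad Q(u)=\mathsf E\Big[\min_{\deg P\le2}\int(u-P)^2d\gamma_Y\Big],$$
where $Y$ is the unperturbed output.

The seminorm $\sqrt Q$ is bounded by the $L^2(\varphi)$ norm, so $Q(u_L)\to Q(H_3)$. A monic cubic has squared distance $6\beta^3$ from the quadratics under any Gaussian law of variance $\beta$. Since $\mathsf E[H_3(Z)^2]=6$, the ratio tends to $\beta^3$ as $L\to\infty$. Finally, let $v\uparrow k$. ∎

### B. Optimality of the Exponent

**Proposition 2.** For each fixed $\mathsf{snr}>0$, there is a sequence of inputs along which
$$\epsilon(X)\to0,\qquad \epsilon(X)\log\frac1\Delta\to\frac{\mathsf{snr}}8,\qquad \mathsf D(X)\to\infty.$$

Thus the number 8 in (20) cannot be increased. Also, no positive weight depending only on $\mathsf{snr}$ can replace $\theta$ in (17).

*Proof.* Take $t=1$ and write $S=\mathsf{snr}$. Fix $0<v<S$. Let $X=\ell A+\sqrt v\,Z$, where $A$ is Bernoulli$(q)$ and $\ell^2q(1-q)=S-v$. We let $q\to0$.

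The law of $X$ is within $q$ of $\mathcal N(0,v)$ in total variation. Any Gaussian law within $2q$ of $X$ therefore has mean and variance tending to $0$ and $v$. It assigns mass $o(q)$ to $[\ell/2,\infty)$, whereas $X$ assigns mass $q(1+o(1))$. Hence $\epsilon(X)\sim q$.

Put $\pi_y=\mathsf P(A=1|Y=y)$. The posterior is a mixture of two Gaussian laws of variance $v/(1+v)$, whose means differ by $\ell/(1+v)$. Its entropy is at least that of one component, so
$$2\mathsf D(X^y)\le\log\Big(1+\frac{\ell^2\pi_y(1-\pi_y)}{v(1+v)}\Big)\le\frac{\ell^2}{v}\sqrt{\pi_y(1-\pi_y)}.$$
Averaging over $y$ gives
$$\Delta\le\frac{\ell^2}{v}\int\sqrt{\varphi_{1+v}(y)\varphi_{1+v}(y-\ell)}\,dy=\frac{\ell^2}{v}\,e^{-\ell^2/(8(1+v))}.$$
Therefore $\liminf\epsilon(X)\log(1/\Delta)\ge(S-v)/(8(1+v))$. Moreover, $\mathsf D(X)\ge\frac12\log(S/v)-\log2$.

Take a diagonal sequence with $v\to0$. The matching upper limit $S/8$ follows from Theorem 2. ∎

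### C. Dependence on the Noise Variance

**Corollary 1** *(Monotonicity).* The function $t\mapsto h(\mathsf E[X|Y_t])+h(Y_t)$ is nondecreasing on $(0,\infty)$.

*Proof.* Let $s<t<t'$. Allowing the coefficients in $\mathcal E(s,t')$ to depend on $(Y_t,Y_{t'})$ can only lower the infimum. By the Markov property, the resulting infimum is $\mathcal E(s,t)$. So both the integrand and the range of integration in (14) increase with $t$. ∎

By (19), $2\theta\mathsf D(X)\le\Delta\le2\mathsf D(X)$. The error in (17) is therefore at most $6\kappa(X)\mathsf D(X)/t$. For a fixed input with $\kappa(X)<\infty$, this error tends to zero as $t\to\infty$, whereas the error in the bound of [1] tends to $2\mathsf D(X)$.

For example, a uniform input has $2\mathsf D(X)=\log(\pi e/6)\approx0.353$. At $\mathsf{snr}=0.1$ we have $\theta\approx0.709$, so Theorem 1 raises the lower bound by $0.250$ nats.

### D. Comparison with the Entropy Power Inequality

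Write $\mathsf{mmse}=\mathsf E[\mathsf{Var}(X|Y)]$. Jensen's inequality and the formula preceding (13) give
$$\mathsf{mmse}\ge t\,e^{h(\mathsf E[X|Y])-h(Y)}=\frac{t\,N(X)}{N(Y)}\,e^{\Delta}. \tag{22}$$
Brown's identity and Stam's inequality give $\mathsf{mmse}=t-t^2J(Y)\le t-t^2/N(Y)$. Hence
$$N(Y)-\sigma_W^2\ge N(X)\,e^{\Delta}.$$
So every lower bound on $\Delta$ sharpens the entropy power inequality with one Gaussian summand. Lower bounds on the deficit of that inequality, such as those in [5], do not bound $\Delta$ from below through this relation.

## IV. Application to Remote Source Coding

An encoder observes i.i.d. copies of $Y$, and a decoder must reproduce $X$ with mean-squared error $d>\mathsf{mmse}$. Eswaran and Gastpar [2, Eq. (15)] showed that the least rate satisfies
$$R_X^R(d)\ge\frac12\log^+\frac{N(\mathsf E[X|Y])}{d-\mathsf{mmse}}.$$

**Corollary 2.** Under the assumptions of Theorem 1, for $d>\mathsf{mmse}$,
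$$R_X^R(d)\ge\frac12\log^+\frac{N_\theta^2}{d\,N(Y)-\sigma_W^2N_\theta}. \tag{23}$$

*Proof.* By (19), $N(\mathsf E[X|Y])\ge N_\theta^2/N(Y)$. By (17) and (22), $\mathsf{mmse}\ge tN_\theta/N(Y)$. Substitute both bounds. ∎

The theorem of [1] gives (23) with $N(X)$ in place of $N_\theta$. Whenever that bound is positive, (23) exceeds it by at least $2\theta\mathsf D(X)$ nats.

## V. Extension to the Vector Case

Let $\mathbf Y=\mathbf X+\mathbf W$ in $\mathbb R^n$, where $\mathbf W\sim\mathcal N(0,t\mathbf I)$ is independent of $\mathbf X$. Put
$$\mathsf D(\mathbf U)=\tfrac12\log\det(2\pi e\,\mathsf{Cov}(\mathbf U))-h(\mathbf U).$$
Define $\kappa$ by (6a) and (6b) with $\nabla f$ in place of $f'$.

**Theorem 3.** Suppose that $\mathbf X$ has finite covariance, finite differential entropy and $\kappa=\kappa(\mathbf X)<\infty$. Then
$$h(\mathsf E[\mathbf X|\mathbf Y])\ge2h(\mathbf X)-h(\mathbf Y)+\frac15\Big(\frac{\sigma_W^2}{\kappa}\Big)^3\mathsf D(\mathbf Y). \tag{24}$$
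The constant $1/5$ cannot be replaced by a number larger than $2$.

*Proof.* The vector formula in [1, Sec. VI] is
$$h(\mathsf E[\mathbf X|\mathbf Y])=h(\mathbf Y)+\mathsf E\big[\log\det(\mathsf{Cov}(\mathbf X|\mathbf Y)/t)\big],$$
so (13) still holds. Lemmas 1 and 2 also hold, as explained in Appendices A and B. Only Lemma 3 needs a substitute.

Let $f$ be a coordinate of $\rho_s$ and let $F=f*\varphi_s$. Put
$$m_i=\mathsf E\|\nabla^iF(\mathbf X)\|^2,\qquad \Sigma=\sum_{i\ge2}\frac{s^i}{i!}m_i,$$
where $\|\cdot\|^2$ is the sum of the squared entries of a tensor.

Condition on $\mathbf X=\mathbf x$ and write
$$\mathbf Y_t=\mathbf x+\sqrt t\,\chi,\qquad \mathbf Y_s=\mathbf x+\sqrt s\,\big(\sqrt{s/t}\,\chi+\sqrt{1-s/t}\,\xi\big),$$
with $\chi$ and $\xi$ independent standard Gaussian vectors. Any predictor $a(\mathbf Y_t)\cdot\mathbf Y_s+b(\mathbf Y_t)$ is affine in $\xi$. Its mean-squared error is thus at least the squared norm of the part of $f(\mathbf Y_s)$ having Hermite degree at least two in $\xi$.

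By the Hermite addition formula, the component of $f$ of total degree $i$ places the fraction $\mathsf P(\mathrm{Bin}(i,1-s/t)\ge2)$ of its squared norm in that part. Components of different total degrees remain orthogonal. For $i\ge2$, the fraction is at least $(1-s/t)^2$. Averaging over $\mathbf x$ shows that the error is at least $(1-s/t)^2\,\Sigma$.

On the other hand, put $\mathbf c=\mathsf E[\nabla F(\mathbf X)]$. Expanding $\mathsf{Var}(f(\mathbf Y_s)-\mathbf c\cdot\mathbf Y_s)$ and using (6b) and (6a), we get
$$\begin{aligned}
r_{\mathbf Y_s}(f)&\le\mathsf{Var}\big(F(\mathbf X)-\mathbf c\cdot\mathbf X\big)+s\,\mathsf E\|\nabla F(\mathbf X)-\mathbf c\|^2+\Sigma\\
&\le\Big(\frac\kappa2+s\Big)\kappa m_2+\Sigma\le\frac{(\kappa+s)^2}{s^2}\,\Sigma.
\end{aligned}$$
Summing over the coordinates of $\rho_s$ gives
$$\mathcal E(s,t)\ge\Big(\frac{s(t-s)}{t(\kappa+s)}\Big)^2j(\mathbf Y_s).$$

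By (9) and Lemma 2, $2\mathsf D(\mathbf Y)\le(\kappa+t)j(\mathbf Y_t)/3$. Another use of Lemma 2 gives $j(\mathbf Y_s)\ge6\mathsf D(\mathbf Y)(\kappa+t)^3/(\kappa+s)^4$ for $s<t$. Therefore
$$\Delta\ge\frac{6(\kappa+t)^3\mathsf D(\mathbf Y)}{t^2}\int_0^t\frac{s^2(t-s)^2}{(\kappa+s)^6}\,ds=\frac{6t^3}{\kappa^3}\,\mathsf D(\mathbf Y)\int_0^1w^2(1-w)^2dw,$$
where $w=s(\kappa+t)/(t(\kappa+s))$. The last integral equals $1/30$, which proves (24).

For the final assertion, use the scalar inputs of Proposition 1. Their output law is $(1+\eta\bar u_L)$ times a Gaussian law, where $\bar u_L(y)=\int u_L\,d\gamma_y$. This function is orthogonal to the quadratics, and its squared norm tends to $6(1-\beta)^3$. By (21), letting $\eta\to0$ and then $L\to\infty$,
$$\frac{\Delta}{\mathsf D(Y)}\to\frac{2\beta^3}{(1-\beta)^3}=2\Big(\frac tv\Big)^3.$$
Since $\kappa(X)\to v$, the assertion follows. ∎

**Remark 2.** Already for $n=2$, there is no bound $\Delta\ge c\,\mathsf D(\mathbf X)$ with $c>0$ depending only on $t$ and an upper bound for $\kappa$.

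To see this, let $Z_1,Z_2$ be independent standard Gaussian variables. Choose a smooth $\psi\ge0$ supported in $[L,L+1]$ with $\mathsf E[\psi(Z_1)]=1$. Put $g=\sqrt{1+\psi}$ and $\mathbf X=(Z_1,\eta g(Z_1)Z_2)$. Applying the Gaussian Poincaré inequality first in $Z_2$ and then in $Z_1$ gives
$$C_P(\mathbf X)\le1+\eta^2\big(\|g\|_\infty^2+\|g'\|_\infty^2\big).$$
So $\kappa(\mathbf X)\le4$ when $\eta$ is small, depending on $L$. As $L\to\infty$,
$$2\mathsf D(\mathbf X)=\log2-\mathsf E[\log(1+\psi(Z_1))]\to\log2.$$

Let $Y^{(1)}$ be the first coordinate of $\mathbf Y$. Gaussian priors have Gaussian posteriors, so the chain rule for relative entropy shows that observing the second coordinate cannot increase the mean non-Gaussianity. Computing the non-Gaussianity of $\mathbf X$ given $Y^{(1)}$ then yields
$$\Delta\le\mathsf E\big[\log\big(1+\mathsf E[\psi(Z_1)|Y^{(1)}]\big)\big].$$
The inner conditional expectation has mean one and tends to zero pointwise, by Bayes' rule. The logarithms are therefore uniformly integrable, and $\Delta\to0$.

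## Appendix A: Proof of Lemma 1

Given $Y_t=y$, the density of $Y_s$ at $x$ is proportional to $p_{Y_s}(x)\varphi_{t-s}(y-x)$. Its negative logarithmic derivative is
$$\rho_s(x)+\frac{x-y}{t-s},$$
which differs from $\rho_s$ by an affine function. Apply (8) to this conditional law. The optimal coefficients are measurable in $y$, so
$$\mathcal E(s,t)=\int j(Y_s\,|\,Y_t=y)\,p_Y(y)\,dy. \tag{25}$$

Put $c=1-s/t$ and $u=st/(t-s)$. We have
$$Y_s=cX+\tfrac st\,Y_t+\big(B_s-\tfrac st\,B_t\big).$$
The last term is Gaussian with variance $c^2u$ and is independent of $(X,Y_t)$. Given $Y_t=y$, the variable $Y_s$ thus has the law of $c(X^y+\sqrt u\,Z)+sy/t$. By scaling,
$$j(Y_s\,|\,Y_t=y)=c^{-2}j(X^y+\sqrt u\,Z).$$
Since $du/ds=c^{-2}$, identity (9) gives
$$\int_0^tj(Y_s\,|\,Y_t=y)\,ds=2\mathsf D(X^y).$$
Now (14) follows from (13), (25) and Tonelli's theorem.

In $\mathbb R^n$, take $a$ to be matrix-valued and $b$ vector-valued. Define
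$$j(\mathbf U)=\mathsf E\|\rho(\mathbf U)\|^2-\operatorname{tr}\mathsf{Cov}(\mathbf U)^{-1},$$
which is the sum of $r_{\mathbf U}$ over the coordinates of $\rho$. By de Bruijn's identity, $\mathsf D(\mathbf U+\sqrt u\,\mathbf Z)$ has derivative $-j(\mathbf U+\sqrt u\,\mathbf Z)/2$. It tends to zero as $u\to\infty$, because $h(\mathbf U+\sqrt u\,\mathbf Z)\ge h(\sqrt u\,\mathbf Z)$. It tends to $\mathsf D(\mathbf U)$ as $u\to0$, by data processing and lower semicontinuity. So (9) holds, and the rest of the proof is unchanged. ∎

## Appendix B: Proof of Lemma 2

Let $f$ be a $C^1$ function with $f(Y_s)$ and $f'(Y_s)$ square integrable. Put $F=f*\varphi_s$ and $m_i=\mathsf E[F^{(i)}(X)^2]$. By (11) and Parseval's identity,
$$\mathsf{Var}\,f(Y_s)=\mathsf{Var}\,F(X)+\sum_{i\ge1}\frac{s^i}{i!}m_i,\qquad \mathsf E[f'(Y_s)^2]=\sum_{i\ge1}\frac{s^{i-1}}{(i-1)!}m_i.$$
Since $\mathsf{Var}\,F(X)\le\kappa m_1$, a termwise comparison proves (6a) for $Y_s$ with constant $\kappa+s$.

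If $\mathsf E[f'(Y_s)]=0$, then $\mathsf E[F'(X)]=0$. Hence $\mathsf{Var}\,F(X)\le\kappa m_1/2$ and $m_1\le\kappa m_2$. It follows that
$$\mathsf{Var}\,F(X)+sm_1+\frac{s^2}2m_2\le\frac{\kappa+s}2\,(m_1+sm_2).$$
The terms with $i\ge3$ compare directly, since $s/i\le(\kappa+s)/2$. This proves (6b), so $\kappa(Y_s)\le\kappa+s$.

Next, write $v_s=\sigma_X^2+s$. By (10),
$$-\frac d{ds}j(Y_s)=\mathsf{Var}\,\rho_s'(Y_s)+\big(J(Y_s)^2-v_s^{-2}\big).$$
By (7) and (8), the first term is at least $2j(Y_s)/(\kappa+s)$. The second equals $j(Y_s)(J(Y_s)+v_s^{-1})$. It obeys the same lower bound, because $J(Y_s)\ge v_s^{-1}\ge(\kappa+s)^{-1}$. Thus
$$-\frac d{ds}j(Y_s)\ge\frac{4}{\kappa+s}\,j(Y_s),$$
which is the claimed monotonicity.

In $\mathbb R^n$, the first part holds with $m_i=\mathsf E\|\nabla^iF(\mathbf X)\|^2$. For the second, (10) becomes $\mathsf E[\nabla\rho_s]=\mathbf J$ and $\frac d{ds}\operatorname{tr}\mathbf J=-\mathsf E\|\nabla\rho_s\|^2$, where $\mathbf J$ is the Fisher matrix of $\mathbf Y_s$ [14]. With $\mathbf K=\mathsf{Cov}(\mathbf Y_s)$,
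$$-\frac d{ds}j(\mathbf Y_s)=\mathsf E\|\nabla\rho_s-\mathbf J\|^2+\operatorname{tr}\big[(\mathbf J-\mathbf K^{-1})(\mathbf J+\mathbf K^{-1})\big].$$
Each term is again at least $2j(\mathbf Y_s)/(\kappa+s)$. For the first, apply (7) to each coordinate of $\rho_s$. For the second, use $\mathbf J\succeq\mathbf K^{-1}\succeq(\kappa+s)^{-1}\mathbf I$. ∎

## Appendix C: Proof of Theorem 2

By translation and scaling, assume that $\mathsf E[X]=0$ and $t=1$. Write $S=\mathsf{snr}=\sigma_X^2$ and $p=p_X$. Define
$$M=10\sqrt S,\qquad L=\sqrt S\Big(220+\frac1{2\sqrt\epsilon}\Big),\qquad \lambda^2=\frac{\Delta}{\varphi(L+1)},\qquad \omega=4\cdot2^{-L/M},$$
with $\lambda\ge0$. We show that $\lambda\ge\epsilon^{3/2}/20$. We may assume that $\lambda\le1/10$.

*Step 1: Local approximation.* Let $q_y$ be the Gaussian density with the mean and variance of $X^y$. Put
$$g_y(x)=\frac{p_Y(y)\,q_y(x)}{\varphi(y-x)}.$$
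Then $\log g_y$ is a polynomial of degree at most two. Relative entropy dominates the squared $L^2$ distance between the square roots of two densities. So (13) gives
$$\iint\big(\sqrt{p(x)}-\sqrt{g_y(x)}\big)^2\varphi(y-x)\,dx\,dy\le\frac\Delta2.$$
Every unit interval therefore contains a point $y$ for which the integral over $x$ is at most $\Delta$. Given an interval $I$ of length $2L$, choose such a $y$ within $1/2$ of its center. Then $g=g_y$ satisfies
$$\int_I(\sqrt p-\sqrt g)^2\le\lambda^2. \tag{26}$$

*Step 2: Tails of the approximant.* Suppose that $I\supset[-3M,3M]$. For integers $i$, let $a_i$ be the integral of $g$ over $[(2i-1)M,(2i+1)M]$. Chebyshev's inequality gives $\mathsf P(|X|>M)\le1/100$. By (26) and the triangle inequality,
$$0.8\le\sqrt{a_0}\le1.1,\qquad \sqrt{a_{\pm1}}\le0.2.$$
In particular, $a_{\pm1}\le a_0/16$.

If $\log g$ were convex, then $g$ would be convex, and $a_{-1}+a_1\ge2a_0$ would follow. So $g$ is a multiple of a Gaussian density. The sequence $(a_i)$ is then log-concave, which gives $a_i\le16^{-|i|}a_0$. Summing over the intervals that meet $\{|x|>L\}$, we obtain
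$$\int_{|x|>L}g\le2\,(1.1)^2\cdot\frac{16}{15}\cdot16^{\frac12-\frac L{2M}}\le\omega^2. \tag{27}$$

*Step 3: Tails of the input.* Apply (26) and (27) to $I=[-3M,\,2L-3M]$ and to its reflection. This gives
$$\mathsf P(L<|X|\le2L-3M)\le2(\lambda+\omega)^2.$$
By Chebyshev's inequality,
$$\mathsf P(|X|>L)\le\frac S{(2L-3M)^2}+2(\lambda+\omega)^2. \tag{28}$$

*Step 4: Conclusion.* Now take $I=[-L,L]$. By (26) and (27), the $L^2(\mathbb R)$ distance between $\sqrt{p\mathbf 1_I}$ and $\sqrt g$ is at most $\lambda+\omega$. The first function has norm at least $\sqrt{0.99}$, so normalizing both leaves a distance of at most $3(\lambda+\omega)$.

This distance bounds the total variation between the law of $X$ conditioned on $I$ and a Gaussian law. The conditioned law is at total variation distance $\mathsf P(|X|>L)$ from that of $X$. Using (28) and $\lambda+\omega\le1$, we find
$$\epsilon\le\frac S{(2L-3M)^2}+5(\lambda+\omega). \tag{29}$$

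The first term on the right equals $\epsilon/(1+410\sqrt\epsilon)^2$, which is at most $\epsilon-\epsilon^{3/2}/2$. With $z=\epsilon^{-1/2}$, we have $\omega=2^{-20}2^{-z/20}$. Since
$$\max_{z>0}z^32^{-z/20}=\Big(\frac{60}{e\log2}\Big)^3<2^{15},$$
it follows that $5\omega\le\epsilon^{3/2}/4$. Hence (29) forces $\lambda\ge\epsilon^{3/2}/20$. That is,
$$\Delta\ge\frac{\epsilon^3}{400}\,\varphi\Big(\frac12\sqrt{\frac S\epsilon}+220\sqrt S+1\Big).$$
Expanding the square in the exponent and using $\epsilon\le1$ gives (20). ∎
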